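# MARKOV CHAINS WITH RARE TRANSITIONS AND A FLUCTUATING STRUCTURE

Claude

*Autonomous unpublished manuscript*

We consider $N$-state Markov chains in which the orders of magnitude of the one-step transition probabilities may change with time, within given intervals. We determine the largest possible order of magnitude of the $t$-step transition probabilities on every time scale. It is given by a shortest path problem and is attained by a chain with at most $N$ stationary phases. We then show that if the one-step probabilities fluctuate by a factor $K$, the probability of a state can exceed its stationary value by a factor $K^{N(N-1)/2}$ and, up to a constant depending only on $N$, by no more. For perturbations which are constant in time the exponent is $N-1$. We also prove a lower bound whose exponent is within a factor of two of the best possible. As an application, we find the exact worst-case accuracy of simulated annealing with persistent errors.

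**1. Introduction.** Tsitsiklis [15] studied nonstationary Markov chains whose one-step transition probabilities stay within constant factors of $\epsilon^{\alpha_{ij}}$, where $\epsilon$ is small. He showed that, under an aperiodicity condition, the *structure* $\{\alpha_{ij}\}$ determines the orders of magnitude of the transition probabilities at the times $\epsilon^{-d}$. Time dependence is therefore harmless as long as it does not affect the exponents. In this paper we ask what happens when it does. If each exponent may wander in an interval of length $\delta$, how far can the exponents of the $t$-step probabilities move?

If the errors are constant in time, the exponent of an equilibrium probability moves by at most $(N-1)\delta$. If they vary, a probability can grow by a factor of order $\epsilon^{-M\delta}$, where

$$M=N(N-1)/2,$$

and we prove that this is the worst case. The reason is that probability accumulated at one state can be passed on to another on a faster time scale, with the same transitions amplifying it a second time. In the opposite direction, we show that the worst-case exponent for a decrease lies between $M\delta$ and $2M\delta$; we do not determine its exact value.

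In §2 we reduce arbitrary time dependence to a few stationary phases and obtain an algorithm for the largest orders of magnitude. In §3 we prove the upper bound with exponent $M$ and show that this exponent is attained. The lower bound is proved in §4, and §5 deals with simulated annealing. Related work is discussed after the corresponding results.

**2. Markov chains whose structure changes with time.** Throughout, the state space is $S=\{1,\dots,N\}$, with $N\ge2$. We write $\mu(f)=\sum_i\mu(i)f(i)$, and $B+j$, $B-j$ for a set $B$ with the state $j$ added or removed.

A *family* is a nonempty compact set $\mathcal P$ of stochastic matrices which is the Cartesian product of its sets of rows. A *$\mathcal P$-chain* is a Markov chain $X$ whose transition matrix $P_t$ belongs to $\mathcal P$ at every time $t$. We let $p_{ij}(t)=(P_0\cdots P_{t-1})_{ij}$. A *phase* is a time interval on which $P_t$ is constant.

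We use two standard tools. The first is dynamic programming [11]. Suppose that we optimize an expected discounted reward or, for a polyhedral family of irreducible matrices, an expected hitting time. Then a single matrix, used at all times, is optimal among all $\mathcal P$-chains for every initial state, and the optimal value satisfies Bellman's equation.

The second consists of the forest formulas [3, 10]. Let $Q$ be a generator, that is, a matrix with nonnegative off-diagonal entries $q_{ij}$ and zero row sums. A stochastic matrix $P$ is represented by $Q=P-I$. A *forest* with root set $B\ne\emptyset$ has one arc out of each state not in $B$, no other arcs, and no cycles. Its weight is the product of the $q_{ij}$ over its $N-|B|$ arcs. Let $Z(B)$ be the total weight of these forests, and $Z(B;i\to b)$ the weight of those in which the root of $i$ is $b$.

Suppose that $Q$ is irreducible and let $D=S\setminus B$. The probability $h_b(i)$ that the chain started at $i$ enters $B$ at $b$, and the Green matrix $\Gamma_D=(-Q_D)^{-1}$ of the restriction of $Q$ to $D$, are

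$$h_b(i)=\frac{Z(B;i\to b)}{Z(B)},\qquad \Gamma_D(i,j)=\frac{Z(B+j;i\to j)}{Z(B)}.\tag{2.1}$$

The invariant distribution is proportional to $Z(\{j\})$. Also, for every generator $Q$ and every $\lambda>0$,

$$\lambda(\lambda I-Q)^{-1}(i,j)=\frac{\sum_{A\ni j}\lambda^{|A|}Z(A;i\to j)}{\sum_{A\neq\emptyset}\lambda^{|A|}Z(A)}.\tag{2.2}$$

Fix a family $\mathcal P$. For $L\ge1$, let $\theta_L=2^{-1/L}$, so that $1/(2L)\le1-\theta_L\le1/L$. Define

$$G_L(i,j)=\max_{P\in\mathcal P}\sum_{s\ge0}\theta_L^s(P^s)_{ij},\qquad R_L=(1-\theta_L)G_L.$$

Thus $R_L(i,j)$ is the largest fraction of a period of length about $L$ that a stationary chain started at $i$ can spend at $j$. Given a horizon $t\ge1$, the *lifetime* $L_j$ of $j$ is the largest integer $L\le t$ such that $G_L(j,j)\ge L/(4N)$. The value $L=1$ always qualifies.

**PROPOSITION 2.1.** *For every $\mathcal P$-chain and all states $i,j$,*

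$$p_{ij}(t)\le(136N)^N\max\ (3/4)^{t/L_{b_1}}\prod_{l=1}^kR_{L_{b_l}}(b_{l-1},b_l),\tag{2.3}$$

*where $b_0=i$ and the maximum is over all sequences of distinct states $b_1,\dots,b_k$ with $b_k=j$ and $L_{b_1}\ge\dots\ge L_{b_k}$.*

PROOF. Number the states so that $L_1\ge\dots\ge L_N$. For each $j$, let $f_j=G_{L_j}(\cdot,j)/G_{L_j}(j,j)$. Then $f_j(j)=1$. Since $R_{L_j}(j,j)\ge1/(8N)$, we have

$$f_j\le8N\,R_{L_j}(\cdot,j).\tag{2.4}$$

By Bellman's equation, $\theta_{L_j}^sf_j(X(s))$ is a nonnegative supermartingale for every $\mathcal P$-chain. Let $X(0)=i$ and $F_j(s)=E f_j(X(s))$. Optional stopping gives

$$F_j(s)\le2f_j(i)\quad(s\le L_j),\qquad P(X\text{ visits }b\text{ during }[s,s+L_b])\le2F_b(s).\tag{2.5}$$

Fix $j$ with $L=L_j<t$, and let $\theta=\theta_L$ and $D=\{j,\dots,N\}$. For $z\in D$, the maximality of $L_z$ implies

$$G_L(z,z)\le G_{L+1}(z,z)<(L+1)/(4N).$$

Consider any $\mathcal P$-chain $Y$ started at a state $x$, and let $\tau_z$ be its hitting time of $z$. The numbers

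$$a_n=E[\theta^nf_j(Y(n));\ Y(0),\dots,Y(n)\in D]$$

are nonincreasing. Moreover,

$$\sum_na_n\le\sum_{z\in D}f_j(z)E[\theta^{\tau_z}]\,G_L(z,z)\le\frac{L+1}{4}f_j(x),$$

because $f_j(z)E[\theta^{\tau_z}]\le f_j(x)$. Hence $a_L\le f_j(x)/4$.

Now let $L<s\le t$. Since $\theta^L=1/2$, the paths of $X$ which remain in $D$ during $[s-L,s]$ contribute at most $F_j(s-L)/2$ to $F_j(s)$. We stop each of the other paths at its first visit, during this interval, to a state $b<j$. From then on, the conditional expectation of $f_j(X(s))$ is at most $2f_j(b)$. Using (2.5) and $L_b\ge L$, we obtain

$$F_j(s)\le\tfrac12F_j(s-L_j)+4\sum_{b<j}f_j(b)F_b(s-L_j),\qquad L_j<s\le t.\tag{2.6}$$

Define

$$H_j(s)=\sum_{b_1<\dots<b_k=j}16^k(3/4)^{s/L_{b_1}}\prod_{l=1}^kf_{b_l}(b_{l-1}).$$

We claim that $F_j(s)\le H_j(s)$ for all $j$ and all $s\le t$. For $s\le L_j$, this follows from (2.5) and the term with $k=1$. For larger $s$ we use induction on $s$. We have $H_b(s-L_j)\le\frac43H_b(s)$ for $b\le j$, and $16\sum_{b<j}f_j(b)H_b(s)\le H_j(s)$. The right-hand side of (2.6) is therefore at most $\frac23H_j(s)+\frac13H_j(s)$, which proves the claim.

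Finally, $p_{ij}(t)\le F_j(t)$, and the coefficients $16^k$ in $H_j$ add up to at most $17^N$. Together with (2.4), this proves (2.3). ■

**COROLLARY 2.1.** *For every $\mathcal P$-chain and all $i,j,t$, there are a time $t'$ and a $\mathcal P$-chain with at most $N-1$ phases whose transition probabilities satisfy $p_{ij}(t)\le(136N)^Np'_{ij}(t')$.*

PROOF. Each factor $R_L(a,b)$ in (2.3) is an average of the numbers $(P^s)_{ab}$ for a single $P\in\mathcal P$, so it is at most one of them. We concatenate the corresponding phases. If $k=N$, then $i=b_l$ for some $l\ge1$, and the first $l$ factors may be dropped. ■

We now introduce the small parameter. Let $0\le\alpha^-_{ij}\le\alpha^+_{ij}\le\infty$ and $0<C_1\le C_2\le1/N$. With the convention $\epsilon^\infty=0$, let $\mathcal P_\epsilon$ consist of the stochastic matrices satisfying

$$C_1\epsilon^{\alpha^+_{ij}}\le P_{ij}\le C_2\epsilon^{\alpha^-_{ij}},\qquad i\ne j.$$

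An *extreme structure* is a choice of $\alpha_{ij}\in\{\alpha^-_{ij},\alpha^+_{ij}\}$ for all $i\neq j$. Given such a structure and a number $c\ge0$, the cost of a forest is the sum of the $\alpha_{ij}$ over its arcs, plus $c$ for each root. Take the least cost of a forest in which the root of $i$ is $j$, and subtract the least cost of any forest. Let $U^c(i,j)$ be the minimum of this difference over all extreme structures.

The maximum defining $G_L$ is attained at a vertex of $\mathcal P_\epsilon$. Hence (2.2), with $\lambda=2^{1/L}-1$, shows that as $\epsilon\to0$,

$$R_L(i,j)=\epsilon^{U^c(i,j)+o(1)}\quad\text{whenever}\quad L=\epsilon^{-c+o(1)}.\tag{2.7}$$

*Algorithm.* (Input: $\alpha^-$, $\alpha^+$ and $d>0$. Output: $W^d$.)

1. Give the link $(a,b)$ the length $\min_{0\le c\le d}U^c(a,b)$. Let $V(a,b)$ be the length of a shortest path from $a$ to $b$, with $V(a,a)=0$.
2. Let $S^d=\{b:U^d(b,b)=0\}$.
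3. Let $W^d(i,j)=\min_{b\in S^d}\{U^d(i,b)+V(b,j)\}$.

**COROLLARY 2.2.** *Suppose that $W^d(i,j)<\infty$. If $t=\epsilon^{-d+o(1)}$, then*

$$p_{ij}(t)\le\epsilon^{W^d(i,j)+o(1)}$$

*uniformly over all $\mathcal P_\epsilon$-chains. Equality holds for suitable times $t=\epsilon^{-d+o(1)}$ and suitable chains with at most $N$ phases. If $W^d(i,j)=\infty$, then at such times $p_{ij}(t)$ vanishes faster than every power of $\epsilon$.*

PROOF. Passing to a subsequence, we may assume that the maximizing sequence in (2.3) is fixed and that $L_b=\epsilon^{-c_b+o(1)}$, with $c_b\le d$, for every $b$. If $c_{b_1}<d$, the bound vanishes faster than every power of $\epsilon$. Otherwise $b_1\in S^d$, because $R_{L_{b_1}}(b_1,b_1)\ge1/(8N)$. The upper bounds now follow from (2.7).

For the converse, take a minimizing $b$ and a shortest path from $b$ to $j$. Replace each factor $R_L$ by a phase, as in Corollary 2.1. In the sum defining $R_L$, the terms with $s>L\log^2\epsilon$ are negligible, so every phase may be taken of length at most $\epsilon^{-d+o(1)}$.

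It remains to make the first phase, for which $L=\epsilon^{-d}$, long enough. The supermartingale property gives $(P^s)_{ib}\le2R_L(i,b)/R_L(b,b)$ for $s\le L$. The terms with

$$s<\lfloor LR_L(b,b)/8\rfloor=\epsilon^{-d+o(1)}$$

therefore contribute at most $R_L(i,b)/4$, and they may be discarded as well. ■

The set $S^d$ plays the role of the recurrent states in [15]. The paths of step 1, which revisit the faster time scales at the end of the run, account for the changes of structure. We make no claim about the efficiency of the algorithm.

Families of matrices with independent rows are also studied as imprecise Markov chains [2], for which extreme probabilities are computed by $t$ steps of dynamic programming. The result closest to Corollary 2.1 is that of Li, Wang and Yang [8]. They compare stationary and nonstationary policies, within a factor depending only on the number of states, for rewards *accumulated* over a finite horizon. For the probability of a state at a single time no such comparison holds: we show below that at least $N/2$ phases are needed.

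**3. The largest effect of bounded fluctuations.** Let $P$ be an irreducible stochastic matrix with invariant distribution $\pi$, and let $K\ge1$. We denote by $\mathcal P(P,K)$ the family of stochastic matrices $P'$ such that

$$P_{ij}\le P'_{ij}\le KP_{ij},\qquad i\ne j.$$

This also covers errors in both directions, since multiplying all off-diagonal entries by a common factor does not change $\pi$. Exponents which fluctuate in intervals of length $\delta$ correspond to $K$ of order $\epsilon^{-\delta}$.

For a single $P'$ in this family, the tree weights satisfy $Z(\{j\})\le Z'(\{j\})\le K^{N-1}Z(\{j\})$. The vector $Z'(\{\cdot\})$ is invariant under $P'$. It follows that

$$K^{-(N-1)}\pi\le\pi(P')^t\le K^{N-1}\pi,\qquad t\ge0.\tag{3.1}$$

The next two propositions form our main result. They identify what replaces the upper bound in (3.1) when the matrix varies with time. Let

$$\kappa_N=N\,((N-1)!)^2,\qquad r_t=(1-\theta_t)\sum_{s\ge0}\theta_t^sP^s.$$

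**PROPOSITION 3.1.** *Let $X$ be any $\mathcal P(P,K)$-chain.*

(i) *If $X(0)$ has distribution $\pi$, then $P(X(t)=j)\le\kappa_NK^M\pi_j$ for all $j$ and $t$.*

(ii) *For all $i,j$ and $t\ge1$, we have $p_{ij}(t)\le4N\kappa_NK^Mr_t(i,j)$.*

PROOF. (i) Let $\mu_t$ be the distribution of $X(t)$. Number the states so that $\pi_1\ge\dots\ge\pi_N$, and let

$$A_k=\max_{j\le k}\ \sup_t\ \mu_t(j)/\pi_j.$$

Then $1\le A_1\le N$. It suffices to prove that, for $k\ge2$ and $n=N-k+1$,

$$A_k\le n^2K^nA_{k-1}.\tag{3.2}$$

Let $B=\{1,\dots,k-1\}$ and $D=\{k,\dots,N\}$. Let $v(i)$ be the largest expected time to reach $B$ from $i$, over all chains of the family. Then $v=0$ on $B$. On $D$ we have $v\ge1$ and $P'v\le v-1$ for every $P'$ in the family.

The function $v$ is attained by a single matrix. The numerator of $\Gamma_D$ in (2.1) involves forests with $n-1$ arcs, and the denominator is smallest for $P$. Hence $v\le K^{n-1}\Gamma_D\mathbf 1$ on $D$, where $\Gamma_D$ is the Green matrix of $P$. The invariance of $\pi$ gives

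$$\sum_{i\in B}\sum_{x\in D}\pi_iP_{ix}\Gamma_D(x,j)=\pi_j,\qquad j\in D.$$

Consequently, at every time,

$$\sum_{i\in B}\mu_t(i)(P_tv)(i)\le\sigma,\qquad\text{where }\sigma=A_{k-1}K^n\pi(D).\tag{3.3}$$

Let $v_1\le\dots\le v_n$ be the values of $v$ on $D$. Put $\phi_l=\min\{v/v_l,1\}$ for $l\le n$, and $\phi_{n+1}=0$. We claim that, for $l\le n$,

$$P_t\phi_l\le\phi_l+(\phi_{l+1}-\phi_l)/v_l\quad\text{on }D.\tag{3.4}$$

If $v(i)\le v_l$, then $(P_t\phi_l)(i)\le(P_tv)(i)/v_l\le\phi_l(i)-1/v_l$, which implies (3.4). If $v(i)>v_l$, then $l<n$ and $\phi_l(i)=\phi_{l+1}(i)=1$, so (3.4) holds again.

On $B$, all the $\phi_l$ vanish and $P_t\phi_l\le P_tv/v_l$. Combining (3.3) and (3.4), we obtain

$$\mu_{t+1}(\phi_l)\le\Big(1-\frac1{v_l}\Big)\mu_t(\phi_l)+\frac1{v_l}\big(\mu_t(\phi_{l+1})+\sigma\big).$$

Initially $\mu_0(\phi_l)\le\pi(D)\le\sigma$. Induction on $t$ gives $\mu_t(\phi_l)\le(n-l+1)\sigma$ for all $l$. Since $\phi_1$ is the indicator of $D$ and $\pi(D)\le n\pi_k$, this proves (3.2).

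(ii) Fix $i$ and $t$, and let $\theta=\theta_t$. For a stochastic matrix $P'$, let $\Phi(P')$ be the matrix which follows $P'$ with probability $\theta$ and jumps to $i$ otherwise. The map $\Phi$ sends $\mathcal P(P,K)$ into $\mathcal P(\Phi(P),K)$. The invariant distribution of $\Phi(P)$ is $r=r_t(i,\cdot)$.

Let $\mu_s=p_{i\cdot}(s)$ and $\nu=(1-\theta)\sum_{s\ge0}\theta^s\mu_s$, which is a positive vector. Let row $x$ of $\bar P$ be the average of the rows $x$ of the matrices $P_s$, with weights proportional to $\theta^s\mu_s(x)$. Then $\bar P\in\mathcal P(P,K)$ and $\nu\Phi(\bar P)=\nu$. Thus $\nu$ is the Cesàro limit of $r\Phi(\bar P)^n$, and part (i) yields

$$\nu\,\Phi(P_s)\cdots\Phi(P_{t-1})\le\kappa_NK^Mr,\qquad s<t.\tag{3.5}$$

The definition of $\nu$ gives

$$\sum_{s<t}(1-\theta)\theta^s\sum_x\frac{\mu_s(x)}{\nu(x)}\le N,$$

and the weights $(1-\theta)\theta^s$, $s<t$, add up to $1/2$. Hence $\mu_s\le2N\nu$ for some $s<t$. Since $P'\le\Phi(P')/\theta$ and $\theta^{-t}=2$, the result follows from (3.5). ■

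We now construct an example. Arrange the states on a line in the order

$$1,\ 3,\ 5,\ \dots,\ 6,\ 4,\ 2.$$

Let the edge $e_k$ join $k$ to $k+2$ for $k\le N-2$, and let $e_{N-1}$ join $N-1$ to $N$. For $k<N$, the set $I_k=\{k,\dots,N\}$ is then an interval with endpoints $k$ and $k+1$. Its $N-k$ edges are $e_k,\dots,e_{N-1}$.

Define heights by $y_1=0$ and $y_{k+1}=y_k+N-k$, so that $y_N=M$. Let $a=10N^2$. For small $\eta>0$, put

$$P_{ij}=\eta^{a(N-k)-y_i}\quad\text{if }\{i,j\}=e_k,\tag{3.6}$$

and let the other off-diagonal entries be zero. This birth and death chain is reversible, with $\pi_i$ proportional to $\eta^{y_i}$.

Let $1\le K\le\eta^{-2}$. We define two $\mathcal P(P,K)$-chains $X^+$ and $X^-$, each with phases $k=1,\dots,N-1$. Phase $k$ lasts $s_k=\lceil\eta^{-a(N-k)-a/2}\rceil$ steps. During this phase, $X^+$ multiplies by $K$ the probabilities of the transitions within $I_k$ which lead away from $k$. The chain $X^-$ does the same for those which lead toward $k$. Let $T=\sum_ks_k$.

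**PROPOSITION 3.2.** *Let $\eta\to0$, with $K$ possibly depending on $\eta$. Uniformly in the initial distribution:*

(i) *If $\eta K\to0$, then $P(X^\pm(T)=N)=(1+o(1))K^{\pm M}\pi_N$.*

(ii) *If $\eta K\to\infty$, then $P(X^+(T)=N)\to1$.*

PROOF. Consider phase $k$. The probability that one of the edges $e_1,\dots,e_{k-1}$ is used during this phase is at most

$$2s_k\eta^{a(N-k+1)-M}=O(\eta^{4N^2}).$$

With these edges removed, the states outside $I_k$ are frozen. The chain on $I_k$ is reversible with weights $m_i=\eta^{y_i}K^{\pm d(k,i)}$, where $d$ denotes distance on the line.

The commute time between the endpoints of $I_k$ is the total weight times the total resistance [7], which is at most $N^2K^N\eta^{-a(N-k)}$. The holding probabilities exceed $1/2$, so two copies of the chain can be coupled without changing their order. They have met by the time the left copy reaches the right endpoint. By Markov's inequality, the distance from equilibrium after $s_k$ steps is at most $N^2K^N\eta^{a/2}=O(\eta^{4N^2})$.

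Up to these errors, phase $k$ redistributes the mass of $I_k$ in proportion to the weights $m_i$. Therefore

$$P(X^\pm(T)=N)=\prod_{k=1}^{N-1}\xi_k+O(\eta^{4N^2}),$$

where $\xi_k$ is the fraction of the weight of $I_k$ which lies in $I_{k+1}$.

We have $m_{k+1}/m_k=(\eta K^{\pm1})^{N-k}$. In case (ii) this ratio tends to infinity, so $\xi_k\to1$. In case (i), every $i\ge k+2$ satisfies $m_i/m_{k+1}\le(\eta K)^{N-k-1}\to0$. Hence $\xi_k\sim(\eta K^{\pm1})^{N-k}$, and the product is asymptotic to $\eta^MK^{\pm M}$. This is at least $\eta^{3M}$, so it dominates the error term. Finally, $\pi_N\sim\eta^M$. ■

REMARKS. 1. For every $N$ and $K$, the best factor in Proposition 3.1(i) lies between $K^M$ and $\kappa_NK^M$. Its logarithm is thus asymptotic to $M\log K$, both as $K\to\infty$ and as $N\to\infty$ with $K>1$ fixed. Running $P$ for a long time before the first phase shows that the exponent in Proposition 3.1(ii) is also optimal.

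2. Take $\eta=\epsilon$ and $K=\epsilon^{-\delta}$, with $0<\delta<1$. Then (3.6) is a fixed integer structure in the sense of [15], and arbitrarily small fluctuations $\delta$ move the exponent of state $N$ by $M\delta$.

3. By (3.1), a chain with $k$ phases which starts at state 1 gives state $N$ probability at most $K^{k(N-1)}\pi_N/\pi_1$. Letting $K$ grow, we see that Corollary 2.1 fails with fewer than $N/2$ phases, whatever constant depending on $N$ is used.

For stationary perturbations, the entrywise bound behind (3.1) goes back to O'Cinneide [9], and it was refined by Thiede, Van Koten and Weare [14]. Those results do not cover time dependence. That varying rates can pump probability is well known in physics [12]; see also the example in [13, §4.2]. Lower bounds on the gain from a time-dependent bias are given in [5] for random walks on graphs, in a different perturbation model. Our use of a whole sequence of truncations in (3.4) is in the spirit of the sorted sums of [6].

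**4. Lower bounds.** A lower bound requires some aperiodicity. For example, let $N=2$, $P_{12}=P_{21}=1/2$ and $K=2$. At each step, let the more probable state be left with probability 1 and the other with probability $1/2$. The smaller of the two probabilities is then halved at every step (compare [13, Example 2.6]).

**PROPOSITION 4.1.** *For every $N$ and $\gamma>0$ there exists $c>0$ with the following property. For any irreducible $P$ and any $K\geq 1$, let $X$ be a $\mathcal P(P,K)$-chain with initial distribution $\pi$ and with $(P_t)_{ii}\ge\gamma$ for all $i,t$. Then*

$$P(X(t)=j)\ge cK^{-2M}\pi_j\qquad\text{for all }j,t.$$

The rest of the section is the proof. The letter $c$ denotes positive constants which depend only on $N$ and $\gamma$. We may assume that all entries of $P$ are positive. Indeed, we can mix $P$ and each $P_t$ with a small multiple of the uniform matrix, replace $\gamma$ by $\gamma/2$, and pass to the limit with $t$ fixed.

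Call a matrix of $\mathcal P(P,K)$ *admissible* if its diagonal entries are at least $\gamma$. The matrix $P$ has the largest diagonal in the family, so it is admissible. Let $\mathcal C$ be the set of distributions obtained from $\pi$ by finite products of admissible matrices. For $g\ge0$, put

$$\ell(g)=\inf_{\mu\in\mathcal C}\mu(g).$$

Since $\pi=\pi P$, every element of $\mathcal C$ has the form $\mu P'$ with $\mu\in\mathcal C$ and $P'$ admissible.

Let $\mathcal Q$ be the set of all generators with $P_{ij}\le q_{ij}\le KP_{ij}$ for $i\ne j$. For $\lambda>0$, define

$$\rho_{\lambda,j}(i)=\min_{Q\in\mathcal Q}\lambda(\lambda I-Q)^{-1}(i,j),\qquad\Lambda(\lambda)=\min_j\frac{\ell(\rho_{\lambda,j})}{\pi_j},$$

and let $\Lambda(0)=1$. After a rescaling of time, the first minimum is a discounted problem. Its Bellman equation gives

$$Q\rho_{\lambda,j}\ge\lambda(\rho_{\lambda,j}-1_j),\qquad Q\in\mathcal Q,\tag{4.1}$$

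where $1_j$ is the indicator of $j$.

**LEMMA 4.1.** *Let $\lambda>0$. Suppose that $g\ge0$, $g(b)=1$, and $Qg\ge-\lambda g$ for all $Q\in\mathcal Q$. Then $\ell(g)\ge c\,\pi_b\Lambda(\lambda)$.*

PROOF. Let $\rho=\rho_{\lambda,b}$. Denote its values by $u_1\ge\dots\ge u_N$, and let $u_{N+1}=0$. Put $\phi_l=\max\{\rho-u_l,0\}$. We claim that

$$Q\phi_l\ge\lambda(\phi_{l+1}-1_b),\qquad l\le N,\ Q\in\mathcal Q.$$

If $\rho(i)\ge u_l$, then $(Q\phi_l)(i)\ge(Q\rho)(i)$ and (4.1) applies. Otherwise $\phi_l(i)=\phi_{l+1}(i)=0$ and $(Q\phi_l)(i)\ge0$. This proves the claim.

Let $\psi_l=\phi_l+g$. Since $1_b\le g\le\psi_l$, we have $Q\psi_l\ge\lambda(\psi_{l+1}-3\psi_l)$. Thus, for admissible $P'$,

$$P'\psi_l\ge(1-3\lambda)\psi_l+\lambda\psi_{l+1}.$$

If $\lambda\le1/3$, taking infima over $\mathcal C$ gives $\ell(\psi_l)\ge(1-3\lambda)\ell(\psi_l)+\lambda\ell(\psi_{l+1})$. If $\lambda>1/3$, we use $\psi_l\le P'\psi_l/\gamma$ to obtain $P'\psi_l\ge(\gamma/3)\psi_{l+1}$. In both cases $\ell(\psi_l)\ge(\gamma/3)\ell(\psi_{l+1})$. The lemma follows because $\psi_1=g$ and $\psi_{N+1}\ge\rho$. ■

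For a nonempty proper subset $D$ and $Q\in\mathcal Q$, let $\beta(D,Q)$ be the reciprocal of the spectral radius of the positive matrix $\Gamma_D$. Since $\Gamma_D(i,z)\le\Gamma_D(z,z)$, we have

$$\max_{z}\Gamma_D(z,z)\le1/\beta(D,Q)\le\|\Gamma_D\|_\infty\le\sum_{z\in D}\Gamma_D(z,z).\tag{4.2}$$

Let $\beta_m$ be the maximum of $\beta(D,Q)$ over $|D|=m$ and $Q\in\mathcal Q$, and let $\beta_N=0$. Green matrices increase with $D$, so $\beta_1\ge\dots\ge\beta_N$.

**LEMMA 4.2.** *For every nonempty set $E$ there is a function $g$, positive on $E$ and zero elsewhere, such that $Qg\ge-\beta_{|E|}g$ for all $Q\in\mathcal Q$.*

PROOF. If $E=S$, take $g=1$. Otherwise choose a generator maximizing $\beta(E,\cdot)$, with maximum $\beta$. Let $g$ be the Perron vector of its Green matrix, extended by zero. Outside $E$ we have $Qg\ge0$ for every $Q$.

Suppose that $(Qg)(i)<-\beta g(i)$ for some $Q\in\mathcal Q$ and $i\in E$. Substitute row $i$ of $Q$ into the maximizing generator. The result $Q'$ satisfies $-Q'g\ge\beta g$ on $E$, with strict inequality at $i$. Hence its Green matrix satisfies $g>\beta\Gamma'_Eg$ everywhere on $E$. This implies $\beta(E,Q')>\beta$, a contradiction. ■

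**LEMMA 4.3.** *For $1\le m\le N-1$, we have $\Lambda(\beta_m)\ge cK^{-2m}\Lambda(\beta_{m+1})$.*

PROOF. By (2.2), changing $\lambda$ by a factor of at most $x$ changes $\Lambda(\lambda)$ by a factor of at most $x^N$. Put $\lambda=\beta_m/(4N)$. We may therefore assume that

$$\beta_{m+1}\le\lambda/(2N),\tag{4.3}$$

and it suffices to bound $\Lambda(\lambda)$ from below.

We write $Z_Q$ for the forest weights of $Q$, and $Z$ for those of $P-I$. We will use the following consequence of (2.1). If $|B|\ge2$, the chain with generator $Q$, observed only while it is in $B$, leaves $b$ at total rate $Z_Q(B-b)/Z_Q(B)$. Its rate from $b$ to $b'\ne b$ is

$$(Qh_{b'})(b)=Z_Q(B-b;b\to b')/Z_Q(B).\tag{4.4}$$

*The denominator of (2.2).* Call a nonempty set $A$ *dominant* for $Q$ if it maximizes $\lambda^{|A|}Z_Q(A)$. In that case, (2.1) gives

$$\Gamma_{S\setminus A}(z,z)=Z_Q(A+z)/Z_Q(A)\le1/\lambda,\qquad z\notin A.\tag{4.5}$$

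If $A\ne S$, then (4.2) and (4.3) imply $\beta(S\setminus A,Q)\ge\lambda/N>\beta_{m+1}$. Hence every dominant set satisfies $|S\setminus A|\le m$.

Let $(D_0,Q^*)$ attain $\beta_m$. We mark quantities associated with $Q^*$ by a star. Let $B$ be dominant for $Q^*$, and let $D=S\setminus B$.

We claim that $|D|=m$. Otherwise $|B|>N-m$, and some nonzero linear combination $u$ of the functions $h_b^*$, $b\in B$, vanishes outside $D_0$. We have $Q^*u=0$ on $D$. By dominance, $Z^*(B-b)/Z^*(B)\le\lambda$, so (4.4) gives $|Q^*u|\le2\lambda\|u\|_\infty$ on $B$. Using (4.2), we obtain

$$\|u\|_\infty\le\|\Gamma^*_{D_0}\|_\infty\|Q^*u\|_\infty\le\frac N{\beta_m}\,2\lambda\|u\|_\infty=\tfrac12\|u\|_\infty,$$

which is a contradiction.

Now let $Q\in\mathcal Q$ be arbitrary and let $A$ be dominant for $Q$. Forests with root set $A$ have at most $m$ arcs, so $Z_Q(A)\le K^mZ(A)\le K^mZ^*(A)$. Therefore

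$$\sum_{A'}\lambda^{|A'|}Z_Q(A')\le2^NK^m\lambda^{|B|}Z^*(B).\tag{4.6}$$

*The numerator of (2.2).* Fix $j$. We claim that there are $b\in B$ and $A\ni j$, with $|A|=|B|$, such that

$$Z(A;i\to j)\ge\frac{\pi_j}{N\pi_b}Z(B;i\to b)\qquad\text{for all }i.\tag{4.7}$$

If $j\in B$, take $b=j$ and $A=B$. Otherwise observe the chain $P$ on $B+j$. By (4.4), its balance equation at $j$ is

$$\pi_jZ(B)=\sum_{b\in B}\pi_bZ(B-b+j;b\to j).$$

Choose the $b$ giving the largest term, and let $A=B-b+j$. A path which enters $B$ at $b$, and from there reaches $j$ before $B-b$, enters $A$ at $j$. By (2.1) and the strong Markov property,

$$Z(A;i\to j)\ge\frac{Z(B;i\to b)}{Z(B)}\,Z(A;b\to j).$$

This proves (4.7).

We have $Z_Q\ge Z$ for all $Q\in\mathcal Q$, and $Z(B;i\to b)\ge K^{-m}Z^*(B;i\to b)$. Inserting (4.6) and (4.7) in (2.2), we obtain

$$\rho_{\lambda,j}\ge\frac{\pi_j}{N2^NK^{2m}\pi_b}\,h_b^*.\tag{4.8}$$

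*Passage to the next time scale.* Let $g$ be the function of Lemma 4.2 for $E=D+b$, normalized by $g(b)=1$. It agrees with $h_b^*$ on $B$. On $D$,

$$g=h_b^*+\Gamma_D^*(-Q^*g)\le h_b^*+\beta_{m+1}\Gamma_D^*g.$$

The strong Markov property gives $\Gamma_D^*(i,z)h_b^*(z)\le\Gamma_D^*(z,z)h_b^*(i)$. By (4.5), it follows that $\Gamma_D^*h_b^*\le(N/\lambda)h_b^*$. In view of (4.3), the number $\omega=\max_Dg/h_b^*$ satisfies $\omega\le1+\omega/2$. Hence $g\le2h_b^*$.

Lemma 4.1 gives $\ell(g)\ge c\pi_b\Lambda(\beta_{m+1})$. This also holds for $m=N-1$, since then $g=1$. By (4.8), we conclude that $\ell(\rho_{\lambda,j})\ge cK^{-2m}\pi_j\Lambda(\beta_{m+1})$ for every $j$. ■

PROOF OF PROPOSITION 4.1. The function $1_j$ satisfies $Q1_j\ge-\beta_11_j$ for all $Q\in\mathcal Q$. By Lemma 4.1, $\ell(1_j)\ge c\pi_j\Lambda(\beta_1)$. We now apply Lemma 4.3 for $m=1,\dots,N-1$. The exponents $2m$ add up to $2M$. ■

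The chain $X^-$ of Proposition 3.2 shows that $2M$ cannot be replaced by any number below $M$.

Saloff-Coste and Zúñiga [13, Problem 4.1] ask for quantitative conditions under which time-dependent perturbations of a chain keep its distribution within constant factors of $\pi$. For entrywise perturbations with holding probabilities bounded below, Propositions 3.1 and 4.1 provide factors which depend only on $N$, $K$ and $\gamma$. By comparison, the constants in [13, Proposition 2.13] depend on the smallest transition probability. Those in [15] depend on the structure, and in an unspecified way on the size of the fluctuations.

**5. Simulated annealing with persistent errors.** Let $\{\alpha_{ij}:i\ne j\}$ be a structure with entries in $[0,\infty]$, whose finite entries form a strongly connected graph. Let $w(j)$ be the least sum of exponents over the trees with root $j$, and let $J(j)=w(j)-\min_kw(k)$. For the usual Metropolis rule with symmetric proposals, $J$ is the cost function, normalized to have minimum zero.

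We use the temperature $c/\log t$, that is, $\epsilon(t)=t^{-1/c}$. We say that a chain has *error $\delta$* if there are positive constants $C_1,C_2$ such that, for all large $t$,

$$C_1\epsilon(t)^{\alpha_{ij}}\le(P_t)_{ij}\le C_2\epsilon(t)^{\alpha_{ij}-\delta},\qquad i\ne j.\tag{5.1}$$

**PROPOSITION 5.1.** (i) *If $c>\max_jw(j)$, every chain with error $\delta$ satisfies*

$$P(X(t)=j)=O\big(\epsilon(t)^{J(j)-M\delta}\big).$$

*In particular, it converges in probability to the set $\{j:J(j)\le M\delta\}$.*

(ii) *Let $0<\delta/2\le\delta'<\delta$. There is an $N$-state structure with $J(N)=\max_jJ(j)=M\delta'$ such that, for every sufficiently large $c$, some chain with error $\delta$ satisfies $\limsup_tP(X(t)=N)=1$.*

PROOF. (i) Let $\epsilon=\epsilon(t)$ and $n=\lfloor t/2\rfloor$. Let $P$ be the stochastic matrix with off-diagonal entries $C_1\epsilon^{\alpha_{ij}}$. For $t-n\le s\le t$ we have $\epsilon\le\epsilon(s)\le2^{1/c}\epsilon$. On this interval, $X$ is therefore a $\mathcal P(P,K)$-chain with $K=O(\epsilon^{-\delta})$.

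We apply (2.2) with $\lambda=2^{1/n}-1=O(\epsilon^c)$. Since $Z(\{j\})$ is of order $\epsilon^{w(j)}$, we obtain, for every $i$,

$$r_n(i,j)\le\frac{Z(\{j\})+O(\lambda)}{\sum_kZ(\{k\})}=O(\epsilon^{J(j)}).$$

The result follows from Proposition 3.1(ii).

(ii) Multiply the exponents in (3.6) by $\delta'$. The resulting structure has $J(i)=\delta'y_i$. On the time interval $[2^n,2^{n+1})$, let

$$\eta=\epsilon(2^n)^{\delta'},\qquad K=\epsilon(2^n)^{-\delta}.$$

Then $K\le\eta^{-2}$ and $\eta K\to\infty$. The phases of $X^+$ have total length $O(\eta^{-aN})$. If $c>aN\delta$, they fit into this interval for all large $n$. We run them at its beginning, and use the matrix (3.6) for the remaining time.

The schedule varies by a bounded factor on each such interval, so (5.1) holds. By Proposition 3.2(ii), the probability of state $N$ at the end of the last phase tends to 1. ■

Gelfand and Mitter [4] and Bouttier and Gavra [1] prove convergence of annealing with inexact costs when the errors vanish sufficiently fast as the temperature decreases. Proposition 5.1 concerns errors which do not vanish. If they are fixed in time, they change $J$ by at most $(N-1)\delta$, and slow cooling leads to states within $(N-1)\delta$ of optimality. If they vary with time, the corresponding guarantee is $N(N-1)\delta/2$, and no increase of $c$ improves it.
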